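# Provable Last-Iterate Reinforcement Learning with General Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

A reinforcement learning (RL) algorithm has a *uniform last-iterate* (ULI) guarantee if the policy it plays in every episode $t$ is near-optimal, with an error that vanishes as $t$ grows. We ask whether problems that are learnable with general function approximation remain learnable under this requirement. We provide a meta algorithm, EPEE, which converts a blackbox PAC algorithm into a ULI algorithm that plays deterministic policies. A sample complexity of order $\epsilon^{-2}$ becomes the optimal rate $t^{-1/2}$, and no Bellman completeness is needed. EPEE adapts an idea from safe RL: it restricts the blackbox to certified actions, and rewards it for reaching places where the remaining value functions disagree. Without a blackbox, we obtain the same rate under low Bellman eluder dimension, using randomized policies. We prove that this randomization is necessary, since deterministic policies can need exponentially many episodes. Finally, we construct a class that is efficiently uniform-PAC learnable but admits no polynomial ULI guarantee, even with randomized policies.

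## 1 Introduction

RL is increasingly proposed for decisions about people, where each episode of training has consequences of its own. Most guarantees in RL theory are cumulative. They limit how many bad episodes occur, but say nothing about when they occur.

Take as a running example a clinic that learns a multi-week dosing protocol. Each episode is a patient, and the state is a detailed medical record. We would like the learner to have the following properties:

1. *Every* patient receives a near-optimal protocol, and the guarantee improves with time.
2. The guarantee depends on the complexity of a function class, rather than on the number of possible records.
3. It improves as quickly as it would if we were free to experiment.
4. Each protocol is a function of the current record, and preferably a deterministic one.

Liu et al. (2024) formalized the first property as the ULI guarantee and asked whether it can be achieved optimally. They attained the rate $t^{-1/2}$ for bandits and tabular MDPs, and left MDPs with function approximation open. Other approaches miss one of our properties, because (1) they are PAC or uniform-PAC, which permits a disastrous episode arbitrarily late (Dann et al., 2017); (2) they dilute an exploratory policy with a good one, which slows learning and only hides the bad episodes in an average; or (3) they eliminate policies using an estimate of the whole transition table.

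In this paper we give positive and negative answers for general function approximation. Our starting point is the SABRE algorithm of Bennett et al. (2022), which learns an unknown safety constraint without ever violating it. SABRE fixes the class of policies known to be safe, uses a blackbox RL algorithm to seek out the region of disagreement within that class, and labels what it finds. We treat near-optimality as the constraint. There is no labeling oracle for it, but we show that the blackbox can manufacture the labels. This gives a reduction from PAC learning to ULI (Theorem 1). A second algorithm needs no blackbox but randomizes its actions (Theorem 2). Two lower bounds show that this randomization is necessary, and that uniform-PAC learnability alone is insufficient (Theorem 3). Our results are statistical, and we make no claims about running time.

**Math Notation** We write $[n]=\{1,\dots,n\}$. The notation $\widetilde O$ hides constants and polylogarithmic factors in $t$, $1/\delta$, inverse accuracies, and the problem parameters. Complexity parameters are at least 1 and are known to the algorithms. All functions are assumed measurable.

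## 2 Problem Setup

**Markov Decision Process** We consider an MDP with an arbitrary state space $\mathcal S$, a finite action space $\mathcal A$ of size $A$, horizon $H$, and a fixed initial state $s_1$. Transitions and rewards may depend on the step $h$. Rewards $r_h$ are random and non-negative, and sum to at most 1 along any trajectory from any state.

A *policy* is a sequence of maps $\pi_h:\mathcal S\to\Delta(\mathcal A)$, so all policies are Markov. Let $V(\pi)$ be its expected return, let $Q^\star_h,V^\star_h$ be the optimal value functions, and let $\pi^\star$ be greedy for $Q^\star$. We use the standard identity

$$
\mathrm{SubOpt}(\pi):=V_1^\star(s_1)-V(\pi)=\sum_{h=1}^H\mathbb E_\pi\big[V_h^\star(s_h)-Q_h^\star(s_h,a_h)\big].\tag{1}
$$

**Last-Iterate Considerations** In episode $t$ the learner selects a policy $\pi_t$, based on the past and on its own randomness. Following Liu et al. (2024), it is *ULI with rate $\Gamma$ and failure probability $\delta$* if

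$$
\mathbb P\big(\mathrm{SubOpt}(\pi_t)\le \Gamma(t)\ \text{ for all }t\in\mathbb N\big)\ge1-\delta .
$$

If the learner draws a policy at random, the requirement applies to the policy that was drawn.

**Restricting the Actions** A *mask* $M$ assigns a non-empty set $M_h(s)\subseteq\mathcal A$ to each step and state. It is *sound* if $M_h(s)$ always contains every optimal action. Let $\Pi(M)$ be the set of policies that take only allowed actions. Our first result uses a blackbox of the kind assumed by Bennett et al. (2022).

**Assumption 1.** Let $R$ be either the environment's reward, or a known function $\mathcal S\times\mathcal A\to[0,1]$ that is paid at a single step. For any mask $M$, the call $\mathtt{Alg}(R,M,\zeta,\delta)$ runs for at most $n_{\mathtt{Alg}}(\zeta,\delta)$ episodes and plays only policies in $\Pi(M)$. It returns a deterministic policy in $\Pi(M)$ which, with probability at least $1-\delta$, is $\zeta$-optimal for $R$ within $\Pi(M)$.

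**Function Approximation** We are given a class $\mathcal F$ of tuples $f=(f_1,\dots,f_H)$, where $f_h:\mathcal S\times\mathcal A\to[0,1]$. We set $f_{H+1}=0$ and $\mathcal F_h=\{f_h:f\in\mathcal F\}$.

**Assumption 2.** We have $Q^\star\in\mathcal F$. For each $\rho\in(0,1]$, some subset of $\mathcal F$ of size $N(\rho)\le(e/\rho)^{d_{\mathcal F}}$ is a $\rho$-cover of $\mathcal F$ in the supremum norm.

For a finite class we can take $d_{\mathcal F}=\max\{1,\log|\mathcal F|\}$. We never assume *Bellman completeness*, that is, closure of $\mathcal F$ under Bellman backups.

**Problem Setup Summary** We want a ULI algorithm whose rate is polynomial in $H$ and the complexity parameters, is independent of $|\mathcal S|$, and decays as $t^{-1/2}$. This exponent is the best possible, already for bandits (Liu et al., 2024).

## 3 Ruling Out Actions via Active Learning

For a finite *version space* $\mathcal V_h\subseteq\mathcal F_h$, define the envelopes and their *disagreement* by

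$$
\overline f_h=\max_{f\in\mathcal V_h}f,\qquad \underline f_h=\min_{f\in\mathcal V_h}f,\qquad w_h=\overline f_h-\underline f_h .
$$

Given a mask $M$ and a tolerance $\rho$, define the refined mask

$$
M'_h(s)=\Big\{a\in M_h(s):\ \overline f_h(s,a)+2\rho\ge\max_{a'\in M_h(s)}\underline f_h(s,a')\Big\}.\tag{2}
$$

**Lemma 1.** Suppose $M$ is sound, and each $\mathcal V_h$ contains a function within $\rho$ of $Q_h^\star$ in the supremum norm. Let

$$
U_h=\sup_{\pi\in\Pi(M)}\mathbb E_\pi[w_h(s_h,a_h)].
$$

Then $M'$ is sound, and every $\pi\in\Pi(M')$ satisfies $\mathrm{SubOpt}(\pi)\le\sum_{h=1}^H(2U_h+4\rho)$.

### 3.1 Challenges with a Naive Approach

One could run an ordinary RL algorithm and apply (2) to the data it happens to collect. This does not control $U_h$. A reward-seeking learner can ignore a poorly understood region for as long as that region appears no better than its current route. Much later it may discover a tiny advantage, enter the region, and make a large mistake there. Our lower bounds are built on this effect.

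A second difficulty is that shrinking $\mathcal V_h$ requires labels for $Q_h^\star$. Regression on Bellman backups would require completeness. Monte Carlo returns are biased, and we can control the bias only on average.

### 3.2 The EPEE Algorithm

**Algorithm 1: Every-Policy Elimination and Exploration (EPEE)**

Start with the mask $M$ that allows every action. Epoch $k=1,2,\dots$ has parameters $B,m,\rho,\delta_k$, given in Appendix B, and proceeds as follows.

1. For each $h\in[H]$, let $\mathcal V_h$ be the $\rho$-cover of $\mathcal F_h$, and repeat $B$ times:
   - **(a) Seek disagreement.** Set $\pi\leftarrow\mathtt{Alg}(w_h\text{ paid at step }h,\ M,\ \rho,\ \delta_k)$.
   - **(b) Build a labeler.** Let $M^{\pi,h}$ force the actions of $\pi$ at steps $1,\dots,h$ and equal $M$ afterwards. Set $\pi'\leftarrow\mathtt{Alg}(\text{environment reward},\ M^{\pi,h},\ \rho,\ \delta_k)$.
   - **(c) Label.** Play $\pi'$ for $m$ episodes. In episode $i$ record $z_i=(s_h,a_h)$ and $y_i=r_h+\dots+r_H$.
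   - **(d) Eliminate.** Keep those $f\in\mathcal V_h$ such that, for all $g\in\mathcal V_h$,
$$
\Big|\frac1m\sum_{i=1}^m\big(f(z_i)-y_i\big)\,\mathrm{sign}\big(f(z_i)-g(z_i)\big)\Big|\le3\rho .
$$
   Skip this update if it would keep nothing.
2. Replace $M$ by the mask $M'$ in (2).

The mask is fixed throughout an epoch, and the previous epoch has certified all of $\Pi(M)$. The blackbox may therefore explore however it likes. Step (d) is a minimum-distance test in the style of Yatracos (1985). It turns an average label bias of $\rho$ into an $L_1$ error of $O(\rho)$, whereas the usual least-squares bound would give $O(\sqrt\rho)$.

If the blackbox requests a randomized policy, we draw its random seed for each step before the episode begins. This gives a deterministic policy in $\Pi(M)$ and leaves the law of the trajectory unchanged. Thus EPEE plays only deterministic policies.

## 4 Theoretical Analysis

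We need one condition to ensure that the inner loop finishes quickly. Write $\|g\|_{h,\pi}=\mathbb E_\pi|g(s_h,a_h)|$.

The *eluder dimension* of $\mathcal F_h$ at scale $\gamma$ (Russo and Van Roy, 2013) is the greatest length of a sequence $z_1,z_2,\dots$ with the following property for some $\gamma'\ge\gamma$. For every $i$, some $g\in\mathcal F_h-\mathcal F_h$ has $|g(z_i)|>\gamma'$ and $\sum_{j<i}g(z_j)^2\le\gamma'^2$.

**Assumption 3.** One of the following holds.

**(a) Policy cover and disagreement coefficient.** For every mask $M$ and step $h$, there are $\pi^1,\dots,\pi^{d_\Pi}\in\Pi(M)$ such that $\|g\|_{h,\pi}\le\sum_l\|g\|_{h,\pi^l}$ for all bounded $g$ and all $\pi\in\Pi(M)$. Furthermore, for every deterministic $\pi$, step $h$, and $x\in(0,1]$,
$$
\mathbb E_\pi\Big[\sup\big\{|f-Q_h^\star|(s_h,a_h):\ f\in\mathcal F_h,\ \|f-Q_h^\star\|_{h,\pi}\le x\big\}\Big]\le d_\theta\,x\log(e/x).
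$$

**(b) Eluder dimension.** Each $\mathcal F_h$ has eluder dimension at most $d_E\log(e/\gamma)$ at every scale $\gamma\in(0,1]$.

Case (a) is a real-valued version of the assumptions of Bennett et al. (2022). It admits classes such as thresholds, whose eluder dimension is infinite. Case (b) places no further condition on the dynamics. Let $(D_1,D_2)$ be $(d_\Pi,d_\theta)$ in case (a), and $(d_E,d_E)$ in case (b).

**Theorem 1.** Let Assumptions 1, 2 and 3 hold, with $n_{\mathtt{Alg}}(\zeta,\delta)=\widetilde O(C\zeta^{-p})$ for a constant $p\ge2$. With probability at least $1-\delta$, the deterministic policies played by EPEE satisfy, for all $t$,

$$
\mathrm{SubOpt}(\pi_t)=\widetilde O\left(HD_2\left[\Big(\frac{HD_1C}{t}\Big)^{1/p}+\sqrt{\frac{HD_1d_{\mathcal F}}{t}}\right]\right).
$$

The same bound holds for every policy allowed by the current mask.

The exponent is the one that the blackbox achieves for its final output, when no restriction is placed on training. For $p=2$, summing over $t$ gives regret of order $\sqrt T$, whereas the usual explore-then-commit conversion gives $T^{2/3}$.

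**Proof Overview** Since the mask is sound, the policy found in step (b) is nearly optimal after step $h$. Its returns therefore underestimate $Q_h^\star$ by at most $\rho$ on average. Step (d) then keeps only functions that are $O(\rho)$-close to $Q_h^\star$ under the distribution found in step (a). Either part of Assumption 3 limits to $\widetilde O(D_1)$ the number of times that step (a) can find substantial disagreement. After that $U_h$ is small, and Lemma 1 halves the bound on the suboptimality of all allowed policies.

### 4.1 Learning Without a Blackbox

Many standard assumptions concern only the environment's reward, and give no way to optimize a disagreement reward. In that case we certify a new policy one step at a time. This parallels the outer loop of SABRE, although we work backwards from step $H$.

For $f\in\mathcal F$, let $\pi_f$ be its deterministic greedy policy, let $v_f=\max_af_1(s_1,a)$, and define the Bellman residual

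$$
b_j^f(s,a)=f_j(s,a)-\mathbb E\big[r_j+\max_{a'}f_{j+1}(s_{j+1},a')\mid s_j=s,\ a_j=a\big].
$$

A *hybrid* policy follows some $\pi_g$ before a step $h$, and some $\pi_f$ from step $h$ onwards. We consider two kinds of *tests* $\tau$ of a function $f$:

- **Q-type:** the only test is $\tau=f$, and $e_j(\pi,\tau)=\mathbb E_\pi[b_j^f(s_j,a_j)]$.
- **V-type:** the tests are $\tau=(f,g)$ for $g\in\mathcal F$, and $e_j(\pi,\tau)=\mathbb E_\pi[b_j^f(s_j,\pi_g(s_j))]$.

**Assumption 4.** Fix any step $j$ and scale $\alpha\in(0,1]$. Every sequence of hybrids $\pi_i$ and tests $\tau_i$ satisfying
$$
|e_j(\pi_i,\tau_i)|>\alpha\quad\text{and}\quad\sum_{l<i}e_j(\pi_l,\tau_i)^2\le\alpha^2\quad\text{for all }i
$$
has length at most $d_B\log(e/\alpha)$.

This is the Bellman eluder dimension of Jin et al. (2021) with two changes. The roll-in policies include hybrids, and V-type tests may use the action of a second function. Neither change costs anything in our examples.

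**Algorithm 2: Stepwise certification**

Start with any incumbent $g\in\mathcal F$. In epoch $k$, set $\epsilon=2^{-k}$, $d=\lceil d_B\log(3eH/\epsilon)\rceil$ and $\mathcal V=\mathcal F$.

1. Choose a candidate $f\in\mathcal V$ with $v_f\ge\sup_{f'\in\mathcal V}v_{f'}-\epsilon/6$. Let $\pi^h$ follow $\pi_g$ before step $h$ and $\pi_f$ from then on. In particular $\pi^{H+2}=\pi^{H+1}=\pi_g$ and $\pi^1=\pi_f$.
2. For $h=H+1,\dots,1$, and for each $u=1,\frac12,\dots,\epsilon$ in turn, run the following *probe*, with $\alpha=u/(3H)$ and $\xi=\alpha/(2\sqrt d)$:
   - **(a)** Play the mixture that puts weight $\epsilon/u$ on $\pi^h$ and the rest on $\pi^{h+1}$. Estimate every $e_j(\pi^h,\tau)$ to accuracy $\xi$, as described in Appendix D.
   - **(b)** Remove from $\mathcal V$ each function that has a test with $|\hat e_j|>\xi$ for some $j$.
   - **(c)** If $f$ has a test with $|\hat e_j|>2\alpha$ for some $j$, *abandon* $f$ and return to step 1.
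3. Set $g\leftarrow f$ and end the epoch.

The policies $\pi^h$ and $\pi^{h+1}$ differ only at step $h$. Their mixture is therefore a Markov policy, which tosses one coin at that step and never consults it again.

**Theorem 2.** Under Assumptions 2 and 4, with probability at least $1-\delta$, Algorithm 2 satisfies the following for all $t$.

**(a)** With Q-type tests, $\mathrm{SubOpt}(\pi_t)=\widetilde O\big(H^2d_B\sqrt{d_{\mathcal F}/t}\big)$.

**(b)** With V-type tests and finite $\mathcal F$, $\mathrm{SubOpt}(\pi_t)=\widetilde O\big((H^5d_B^2A^2\log(e|\mathcal F|)/t)^{1/3}\big)$.

### 4.2 Lower Bounds

**Theorem 3.** For each $H\ge13$ there are two families $\mathfrak M_1,\mathfrak M_2$ of MDPs with two actions and $2^{O(H)}$ states. On each family, some algorithm that plays deterministic policies has, with probability $1-\delta$, $\mathrm{SubOpt}(\pi_t)=\widetilde O(\sqrt{H/t})$ in *all episodes but one*. However, the following hold for $\delta=1/3$ and any non-increasing rate $\Gamma$.

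**(a)** Each MDP in $\mathfrak M_1$ comes with a Bellman-complete class that satisfies Assumptions 2, 3(b) and 4 (Q-type), with $d_E=d_B=1$ and $d_{\mathcal F}=H$. If an algorithm that plays deterministic policies is ULI on $\mathfrak M_1$ with $\Gamma(t)\to0$, then $\Gamma(\lfloor2^H/100\rfloor)\ge1/2$.

**(b)** If any algorithm is ULI on $\mathfrak M_2$ and $\Gamma(T_0)\le1/16$, then $\Gamma(T)\ge1/(800HT_0)$ whenever $T_0<T\le e^{(H-1)/8}/100$.

On $\mathfrak M_1$, Theorem 2 gives the rate $\widetilde O(\sqrt{H^5/t})$ with randomized policies. Randomization thus helps exponentially, and Assumption 1 cannot be dropped from Theorem 1.

Part (b) shows that a rate $Ct^{-\kappa}$ with fixed $\kappa>0$ requires $C=e^{\Omega(H)}$. Yet $\mathfrak M_2$ is uniform-PAC learnable with only $\widetilde O(H/\epsilon^2)$ episodes that are $\epsilon$-suboptimal. Liu et al. (2024) showed that a particular uniform-PAC algorithm fails to be near-optimally ULI. Here the failure applies to every algorithm for the class.

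### 4.3 Examples

The table below instantiates our results, and Appendix F gives the derivations. Features have dimension $d$, and all norms are polynomially bounded.

| MDP class | Result | Policies | Rate, up to logarithms |
|---|---|---|---|
| Low rank with unknown features, known reward, finite model class $\mathcal M$ | Theorem 1 | deterministic | $\mathrm{Poly}(d,A,H,\log\lvert\mathcal M\rvert)\,d_\theta\sqrt{d_{\mathcal F}/t}$ |
| Linear Bellman complete | Theorem 2(a) | randomized | $\sqrt{d^3H^5/t}$ |
| Linear $Q^\star$ and linear $V^\star$ | Theorem 2(a) | randomized | $\sqrt{d^3H^5/t}$ |
| Low rank, given only a finite $\mathcal F\ni Q^\star$ | Theorem 2(b) | randomized | $(d^2A^2H^5\log\lvert\mathcal F\rvert/t)^{1/3}$ |

## 5 Related Work

The closest work on our question is Liu et al. (2024). Their tabular algorithm combines policy elimination with uncertainty-driven rewards, and they suggest action elimination as a direction for future work. The weaker uniform-PAC criterion is due to Dann et al. (2017), and was extended to function approximation by He et al. (2021) and Wu et al. (2023). Tran et al. (2026) study last-iterate convergence of primal-dual methods in constrained MDPs with function approximation, with an episode complexity of $\widetilde O(\epsilon^{-6})$ in the tabular case. We know of no earlier $t^{-1/2}$ ULI bound for general value classes, and no earlier separation between ULI and uniform-PAC learnability of a class.

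The closest work in technique is Bennett et al. (2022). From it we take the fixed certified policy class, the disagreement reward, the restricted blackbox, and the policy-cover potential. That work receives exact labels from an oracle, and does not control suboptimality during training. Action elimination in MDPs goes back to Even-Dar et al. (2006). Disagreement coefficients come from active learning (Hanneke, 2014), and Foster et al. (2021) developed a squared-error version for value functions.

Algorithm 2 builds on the OLIVE algorithm of Jiang et al. (2017) and its analysis by Jin et al. (2021). Dong et al. (2020) used elimination at several scales to obtain $\sqrt T$ regret under low Bellman rank. Li et al. (2023) used mixtures of adjacent hybrids to stay above a fixed baseline in tabular MDPs. Finally, Theorem 3(b) hides a latent state behind observations that rarely repeat, a device also used in lower bounds for agnostic RL (Sekhari et al., 2021).

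## 6 Conclusion

We showed that every episode can be made near-optimal at the rate $t^{-1/2}$ under general function approximation. Deterministic policies suffice when the learner can seek out disagreement, and randomized policies suffice under low Q-type Bellman eluder dimension. In general, however, removing a single bad episode can be exponentially expensive.

Several questions remain. Our V-type rate without a blackbox is $t^{-1/3}$, which falls short of what the regret bound of Dong et al. (2020) suggests. We have not optimized the polynomial factors. It would also be valuable to implement the elimination steps with regression oracles.

## Appendix A: Proof of Lemma 1

Fix $h$ and $s$, and omit them from the notation. By hypothesis, $\underline f-\rho\le Q^\star\le\overline f+\rho$. For any optimal action $a^\star$ and any $a'$,

$$
\overline f(a^\star)+2\rho\ge V^\star+\rho\ge Q^\star(a')+\rho\ge\underline f(a').
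$$

Hence $M'$ is sound. If $a$ is retained, then $\overline f(a)\ge\underline f(a^\star)-2\rho$, so

$$
Q^\star(a)\ge\overline f(a)-w(a)-\rho\ge\overline f(a^\star)-w(a^\star)-w(a)-3\rho\ge V^\star-w(a^\star)-w(a)-4\rho .
$$

Now let $\pi\in\Pi(M')$. Both $\pi$ and the policy obtained by replacing $\pi_h$ with $\pi_h^\star$ belong to $\Pi(M)$. Therefore $\mathbb E_\pi w_h(s_h,a_h)$ and $\mathbb E_\pi w_h(s_h,\pi_h^\star(s_h))$ are both at most $U_h$. Substituting into (1) gives the result. ∎

## Appendix B: Proof of Theorem 1

In epoch $k$, let $\eta=2^{-k}/(3H)$ and $J=\lceil\log_2(8/\eta)\rceil$. We choose $B$ and $\rho$ as follows.

- In case (a), $B=\lceil2d_\Pi\log(d_\Pi/\eta)\rceil$, and $\rho$ is the largest number in $(0,1]$ with $56d_\theta\rho\log(e/\rho)\le\eta$.
- In case (b), $B=\lceil2J(J+1)d_E\rceil+1$ and $\rho=\eta/(56BJ)$.

In both cases $\rho\le\eta/56$, $B=\widetilde O(D_1)$ and $1/\rho=\widetilde O(HD_22^k)$. We also set

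$$
\delta_k=\frac{\delta}{6k^2HB},\qquad m=\Big\lceil\frac{2}{\rho^2}\log\frac{2N(\rho)^2}{\delta_k}\Big\rceil .
$$

Call an iteration *successful* if both blackbox calls return $\rho$-optimal policies, and every average in step (d) is within $\rho$ of its mean. The proof rests on two lemmas. The first concerns the manufactured labels.

**Lemma 2.** Suppose $M$ is sound and $f^\circ\in\mathcal V_h$ has $\|f^\circ-Q_h^\star\|_\infty\le\rho$. A successful iteration keeps $f^\circ$. Every function $f$ that it keeps has $\|f-Q_h^\star\|_{h,\pi}\le7\rho$, where $\pi$ is the policy from step (a).

The second concerns the inner loop.

**Lemma 3.** If $M$ is sound and all $B$ iterations for step $h$ are successful, then afterwards $U_h\le\eta$.

*Proof of Theorem 1.* The summands in step (d) lie in $[-1,1]$. By Hoeffding's inequality and Assumption 1, an iteration fails with conditional probability at most $3\delta_k$. Since $\sum_k3HB\delta_k\le\delta$, all iterations are successful with probability at least $1-\delta$. We work on this event.

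The initial mask is sound. If the mask of epoch $k$ is sound, then Lemmas 1, 2 and 3 show that the next mask is sound, and that all its policies have suboptimality at most $H(2\eta+4\rho)\le2^{-k}$. By induction, every policy allowed during epoch $k$ has suboptimality at most $2^{1-k}$, which is trivial for $k=1$. Every policy played is allowed, since $\Pi(M^{\pi,h})\subseteq\Pi(M)$.

Let episode $t$ belong to epoch $k$. Epoch $j$ has at least $m\ge2^j$ episodes, so $k\le1+\log_2t$. Each epoch has at most $HB(2n_{\mathtt{Alg}}(\rho,\delta_k)+m)$ episodes. Writing $x=HD_22^k$, we get

$$
t\le\widetilde O\big(HD_1(Cx^p+d_{\mathcal F}x^2)\big).
$$

One of the two terms is at least $t/2$. Solving for $x$ and substituting into $2^{1-k}=2HD_2/x$ proves the bound. ∎

## Appendix C: Proofs of Additional Lemmas

### C.1 Proof of Lemma 2

The policies $\pi$ and $\pi'$ agree up to step $h$, so $z=(s_h,a_h)$ has the same law under both. Also $\mathbb E[y\mid z]=Q_h^{\pi'}(z)\le Q_h^\star(z)$.

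By soundness, $\Pi(M^{\pi,h})$ contains the policy that follows $\pi$ up to step $h$ and $\pi^\star$ afterwards. Comparing $\pi'$ with this policy gives $\mathbb E_\pi[Q_h^\star(z)-Q_h^{\pi'}(z)]\le\rho$. The integrand is non-negative, so every function $\sigma$ with values in $[-1,1]$ satisfies

$$
\big|\mathbb E[(f^\circ(z)-y)\sigma(z)]\big|\le\|f^\circ-Q_h^\star\|_{h,\pi}+\|Q_h^\star-Q_h^{\pi'}\|_{h,\pi}\le2\rho .
$$

The empirical averages for $f^\circ$ are therefore at most $3\rho$ in absolute value, and $f^\circ$ is kept.

Suppose $f$ is kept, and take $\sigma=\mathrm{sign}(f-f^\circ)$. Then

$$
\|f-f^\circ\|_{h,\pi}=\mathbb E[(f(z)-y)\sigma(z)]-\mathbb E[(f^\circ(z)-y)\sigma(z)]\le4\rho+2\rho .
$$

The triangle inequality completes the proof. ∎

### C.2 Proof of Lemma 3

Fix $h$. Let $\mathcal V^i$, $w^i$ and $U^i$ be the values of $\mathcal V_h$, $w_h$ and $U_h$ before iteration $i$. Let $\pi_i$ be the policy found in step (a) of that iteration. The functions $w^i$ decrease pointwise.

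Suppose for contradiction that $U^{B+1}>\eta$. Then, for all $i\le B$,

$$
U^i>\eta\qquad\text{and}\qquad\mathbb E_{\pi_i}w^i\ge U^i-\rho\ge U^i-\eta/4.\tag{3}
$$

**Case (a).** Lemma 2 and the bound on the disagreement coefficient give

$$
\mathbb E_{\pi_i}w^{i+1}\le14d_\theta\rho\log(e/\rho)\le\eta/4 .
$$

Together with (3), this yields $\mathbb E_{\pi_i}[w^i-w^{i+1}]\ge U^i/2$.

Let $\Phi_i=\sum_l\mathbb E_{\pi^l}w^i$, where the sum runs over the policy cover of $\Pi(M)$. Then $U^i\le\Phi_i\le d_\Pi U^i$. Applying the cover inequality to $w^i-w^{i+1}\ge0$ gives

$$
\Phi_i-\Phi_{i+1}\ge U^i/2\ge\Phi_i/(2d_\Pi).
$$

Thus $U^{B+1}\le d_\Pi e^{-B/(2d_\Pi)}\le\eta$, which is a contradiction.

**Case (b).** Let $u^i=\max_{f\in\mathcal V^i}|f-Q_h^\star|$. Since $u^i\ge w^i/2$, (3) gives $\mathbb E_{\pi_i}u^i\ge3\eta/8$. Every $u\in[0,1]$ satisfies

$$
u\le2^{-J}+\sum_{l=1}^J2^{-l}\,\mathbf 1\{u>2^{-l}\},
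$$

and $2^{-J}\le\eta/8$. So for each $i$, some level $\gamma\in\{2^{-1},\dots,2^{-J}\}$ has

$$
\mathbb P_{\pi_i}\big(u^i(s_h,a_h)>\gamma\big)\ge\frac{\eta}{4J\gamma}.\tag{4}
$$

Choose a set $I$ of at least $B/J$ iterations that share the same level $\gamma$.

For each $i\in I$, independently draw $z_i$ from the law of $(s_h,a_h)$ under $\pi_i$, conditioned on $u^i>\gamma$. Let $g_i=f_i-Q_h^\star$, where $f_i\in\mathcal V^i$ attains $u^i(z_i)$. Then $|g_i(z_i)|>\gamma$, and $g_i$ depends only on $z_i$.

For $j<i$ in $I$, Lemma 2 gives $\|g_i\|_{h,\pi_j}\le7\rho$. By (4),

$$
\mathbb E\big[|g_i(z_j)|\ \big|\ z_i\big]\le7\rho\cdot\frac{4J\gamma}{\eta}=\frac{\gamma}{2B}.
$$

Markov's inequality shows that $\sum_{j\in I,\,j<i}|g_i(z_j)|\le\gamma$ with probability at least $1/2$. For some outcome this holds for at least $|I|/2$ indices $i$. For those indices we also have $\sum_{j\in I,\,j<i}g_i(z_j)^2\le\gamma^2$, so their points form an eluder sequence at scale $\gamma$. Hence

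$$
\frac{B}{2J}\le d_E\log(e2^J)\le d_E(J+1),
$$

which contradicts the choice of $B$. ∎

## Appendix D: Proof of Theorem 2

Let $\mathcal E(\pi,f)=\sum_{j=1}^H|\mathbb E_\pi b_j^f(s_j,a_j)|$. We first show that a hybrid can be much worse than the incumbent only if the candidate has a detectable error.

**Lemma 4.** The hybrids of Algorithm 2 satisfy

$$
\mathrm{SubOpt}(\pi^h)\le\mathrm{SubOpt}(\pi_g)+\mathcal E(\pi_g,f)+\mathcal E(\pi^h,f)\qquad\text{and}\qquad v_f-V(\pi_f)\le\mathcal E(\pi_f,f).
$$

*Proof.* For any policy $\pi$, telescoping gives

$$
v_f-V(\pi)=\sum_{j=1}^H\mathbb E_\pi\big[\max_af_j(s_j,a)-f_j(s_j,a_j)\big]+\sum_{j=1}^H\mathbb E_\pi b_j^f(s_j,a_j).
$$

The terms of the first sum are non-negative. For $\pi^h$, they equal those for $\pi_g$ when $j<h$, and vanish when $j\ge h$. Subtracting the identity for $\pi_g$ from that for $\pi^h$ proves the first claim. Taking $h=1$ proves the second. ∎

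*Proof of Theorem 2.* Fix an epoch $k$, and let $K=Hd(k+1)+1$. The first $K$ candidates use at most $P=K(H+1)(k+1)$ probes. We allow each probe a failure probability of $\delta/(2k^2P)$, so the total over all epochs is at most $\delta$.

**Estimation.** Let $\ell_j^f=f_j(s_j,a_j)-r_j-\max_af_{j+1}(s_{j+1},a)$. This variable is bounded by 2 in absolute value, and is 2-Lipschitz in $f$.

For Q-type tests, we average $\ell_j^f$ over the episodes in which the coin selected $\pi^h$. By Hoeffding's inequality over a $\xi/8$-cover, $\widetilde O(d_{\mathcal F}/\xi^2)=\widetilde O(H^2d\,d_{\mathcal F}/u^2)$ such episodes suffice. The coin succeeds with probability $\epsilon/u$, and $u\ge\epsilon$. By a Chernoff bound, it suffices to give every probe a fixed length

$$
n_k=\widetilde O(H^2d\,d_{\mathcal F}/\epsilon^2).
$$

For V-type tests, a probe has one batch for each step $j$. In batch $j$, a second, independent coin replaces the action at step $j$ by a uniform one with probability $\epsilon$. The policy remains Markov, and its suboptimality increases by at most $\epsilon$.

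Both coins succeed with probability $\epsilon^2/u$. In those episodes, $A\,\mathbf 1\{a_j=\pi_{g'}(s_j)\}\,\ell_j^{f'}$ is bounded by $2A$ and is unbiased for $e_j(\pi^h,(f',g'))$. A union bound over the pairs $(f',g')$ now gives

$$
n_k=\widetilde O(H^3dA^2\log(e|\mathcal F|)/\epsilon^3).
$$

From now on, assume that all these estimates are accurate to $\xi$. Then $Q^\star$ is never removed, since its residuals vanish.

**Number of candidates.** Charge each abandonment to the pair $(u,j)$ that caused it. Suppose that one pair is charged $d+1$ times, with hybrids $\pi_i$ and tests $\tau_i$. Then $|e_j(\pi_i,\tau_i)|>2\alpha-\xi>\alpha$.

The candidate behind $\tau_i$ survived all earlier probes, so $|e_j(\pi_l,\tau_i)|\le2\xi=\alpha/\sqrt d$ for $l<i$. This contradicts Assumption 4, because $\alpha\ge\epsilon/(3H)$. There are $H(k+1)$ pairs, so the epoch ends within $K$ candidates.

**Quality of the policies played.** Suppose the epoch starts with $\mathrm{SubOpt}(\pi_g)\le2\epsilon$, which is trivial for $k=1$.

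Each term of $\mathcal E(\pi^h,f)$ corresponds to a test of $f$. In the V-type case this is the test $(f,g)$ for $j<h$, and $(f,f)$ otherwise. So if $f$ is not abandoned at probe $(h,u)$, then

$$
\mathcal E(\pi^h,f)\le H(2\alpha+\xi)\le5u/6.\tag{5}
$$

For $h=H+1$ the mixture is just $\pi_g$. Consider a probe $(h,u)$ with $h\le H$. The probes $(H+1,\epsilon)$ and $(h+1,\epsilon)$ have been passed, so Lemma 4 and (5) give $\mathrm{SubOpt}(\pi^{h+1})\le4\epsilon$.

If $u<1$, then probe $(h,2u)$ has also been passed, and so $\mathrm{SubOpt}(\pi^h)\le3\epsilon+2u\le5u$. For $u=1$ this bound is trivial. Including the V-type exploration, the policy played has suboptimality at most

$$
\frac\epsilon u\cdot5u+4\epsilon+\epsilon=10\epsilon .
$$

The last candidate has $v_f\ge V_1^\star(s_1)-\epsilon/6$ and passes probe $(1,\epsilon)$. By Lemma 4 and (5), $\mathrm{SubOpt}(\pi_f)\le\epsilon$. This is the induction hypothesis for the next epoch.

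**Rate.** If episode $t$ lies in epoch $k$, then $t\le\widetilde O(H^2d_Bn_k)$. We may take $n_j\ge2^j$ for all $j$, so $k\le1+\log_2t$. Solving for $\epsilon$ gives both bounds. ∎

## Appendix E: Proof of Theorem 3

### E.1 The Construction

Let $n=H-1$ and $\mathcal A=\{0,1\}$. An instance has a known set of *codewords* $\mathcal C\subseteq\{0,1\}^n$ and a known bias $\lambda\in(0,1/2]$. It also has an unknown codeword $c\in\mathcal C$ and an unknown bit $\beta$.

At step $h\le n$, action $a$ earns $1/(2n)$ times a Bernoulli variable with mean $\frac12+\lambda\mathbf 1\{a=c_h\}$. The string $x=(a_1,\dots,a_n)$ determines the state at step $H$:

- If $x=c$, the state is *trap*. Action $\beta$ earns $1/2$, and the other action earns 0.
- If $x\in\mathcal C\setminus\{c\}$, the state is *goal*, and both actions earn $1/2$.
- If $x\notin\mathcal C$, the state is *dead*, and both actions earn 0.

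Writing $\mathrm{dist}$ for Hamming distance, every policy satisfies

$$
\mathrm{SubOpt}(\pi)=\frac{\lambda}{2n}\mathbb E_\pi\,\mathrm{dist}(x,c)+\frac12\mathbb P_\pi(x\notin\mathcal C)+\frac12\mathbb P_\pi(x=c)\,\pi_H(1-\beta\mid\text{trap}).\tag{6}
$$

In $\mathfrak M_1$, we take $\mathcal C=\{0,1\}^n$, so there is no dead state. The state at step $h\le n$ is the prefix $x_{<h}$.

In $\mathfrak M_2$, we take a code with minimum distance at least $n/4\ge3$ and size at least $e^{n/8}$. Greedy packing produces one, since a ball of radius $n/4$ has at most $2^ne^{-n/8}$ points. For $2\le h\le n$, the state is

$$
\big(i,\ x_{<h}\oplus K_h(i)\big).
$$

Here $i$ is a fresh uniform element of $[N]$ with $N=8^n$, and $K_h:[N]\to\{0,1\}^{h-1}$ is an unknown key. For fixed keys the state determines the prefix, so this is an MDP.

Each family contains all choices of $\lambda$ and of the unknown parameters.

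### E.2 The Positive Claims

Maintain a set of surviving codewords, and call step $h$ *open* if both bits occur at position $h$ among them. In each cycle, for every open $h$ and each bit, play one survivor that has this bit at position $h$. If no step is open, play the only survivor.

After $j$ cycles, let $\omega_j=\sqrt{\log(8nj^2/\delta)/(2j)}$. Discard the codewords containing a bit whose empirical Bernoulli mean trails that of the other bit by more than $2\omega_j$. At the trap, guess on the first visit and play $\beta$ afterwards.

By Hoeffding's inequality, with probability $1-\delta$ the codeword $c$ always survives, and a step remains open after $j$ cycles only if $\lambda\le4\omega_j$. A cycle has at most $2n$ episodes. By (6), every episode other than the first visit to the trap has suboptimality $\widetilde O(\sqrt{H/t})$.

In $\mathfrak M_1$, $V_h^\star$ is a known constant. Let $\mathcal F$ be the product of the following two-element classes, indexed by $o\in\{0,1\}$:

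$$
f_h^o(s,a)=V_h^\star-\tfrac{\lambda}{2n}\mathbf 1\{a\ne o\}\quad(h\le n),\qquad f_H^o(s,a)=\tfrac12-\tfrac12\mathbf 1\{s=\text{trap},\,a\ne o\}.
$$

This class contains $Q^\star$, has size $2^H$, and does not depend on $(c,\beta)$. Both functions at a step have the same maximum over actions, so every Bellman backup equals $Q_h^\star$. The class is therefore complete, and $b_h^f=f_h-Q_h^\star$. Up to sign, each step has only one non-zero difference of functions and one non-zero residual. Hence $d_E=d_B=1$.

### E.3 Two Common Facts

Draw $c$, $\beta$ and the keys uniformly and independently. Given $T_0$, set $\lambda=1/(50nT_0)$. Let $G$ be the event that $\mathrm{SubOpt}(\pi_t)\le\Gamma(t)$ for all $t$. It suffices to show that $\mathbb P(G)<2/3$ whenever $\Gamma$ violates the theorem.

We assign each policy a *target* string, which depends only on the policy. In $\mathfrak M_1$, this is the string that the deterministic policy plays. In $\mathfrak M_2$, let $q_{t,h}$ be the average of $\pi_{t,h}(1\mid s)$ over all states $s$ at step $h$. Let $q_t$ be the product distribution with these marginals. The target is the most likely string under $q_t$, with ties broken in a fixed way.

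Let $\sigma$ be the first episode whose target is $c$, and let $\sigma'$ be the first episode in which $x=c$. Our first fact is

$$
\mathbb P\big(\min(\sigma,\sigma')\le T_0\big)\le2T_0/|\mathcal C|+0.02.\tag{7}
$$

To see this, couple the run with one in which all Bernoulli means are $1/2$ and the trap is replaced by the goal. That run is independent of $c$, so its first $T_0$ targets and strings include $c$ with probability at most $2T_0/|\mathcal C|$. Until $x=c$ occurs, the runs can separate only through a differing reward. This has probability at most $nT_0\lambda=0.02$.

Our second fact is

$$
\mathbb P\Big(\sigma<\infty,\ \ \sigma\le\sigma',\ \ \pi_{\sigma,H}(1-\beta\mid\text{trap})<\tfrac12\Big)\le\tfrac12.\tag{8}
$$

Indeed, nothing that happens before the first action at the trap depends on $\beta$, and the last condition holds for at most one value of $\beta$.

### E.4 Proof of Part (a)

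Let $T_0=\lfloor2^n/50\rfloor$, and suppose that $\Gamma(T_0)<1/2$. Here $\sigma=\sigma'$.

Every string other than $c$ has suboptimality at least $\lambda/(2n)$. Since $\Gamma(t)\to0$, we have $\sigma<\infty$ on $G$. If also $\sigma>T_0$, then $\pi_\sigma$ must play $\beta$ at the trap. By (7) and (8), $\mathbb P(G)\le0.06+0.5<2/3$. ∎

### E.5 Proof of Part (b)

Suppose that $\Gamma(T_0)\le1/16$ and $\Gamma(T)<1/(800HT_0)$, so that $\Gamma(T)<\lambda/16$. Let $\xi=1/(100T)$, and note that $\xi\ge e^{-n/8}$.

**Policies act like product distributions.** At prefix $y$, the policy $\pi_t$ plays 1 with probability

$$
\frac1N\sum_{i=1}^N\pi_{t,h}\big(1\mid i,\ y\oplus K_h(i)\big).
$$

For $t\le T$, at most $T$ values of $K_h$ have been encountered. The others are independent and uniform, given the past and $\pi_t$. The conditional mean of this average is therefore within $T/N\le\xi/(2n)$ of $q_{t,h}$.

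By Hoeffding's inequality, a further deviation of $\xi/(2n)$ has probability at most $2\exp(-8^ne^{-n/4}/(2n^2))$. Take a union bound over $t\le T$ and the fewer than $2^n$ prefixes. With probability at least $0.99$, for every $t\le T$, the law of $x$ under $\pi_t$ is within $\xi$ of $q_t$ in total variation.

**Good policies concentrate on one codeword.** Call episode $t$ *regular* if this total variation bound holds and $\mathrm{SubOpt}(\pi_t)\le1/16$. Regularity is determined by $\pi_t$ and the instance, before the episode is run. By (6), a regular episode has $q_t(\mathcal C)\ge7/8-\xi\ge4/5$.

Let $p_h=\min(q_{t,h},1-q_{t,h})$. Flipping bit $h$ of a codeword $y$ gives a string of mass at least $p_hq_t(y)$. These flipped strings are distinct and lie outside $\mathcal C$, because the minimum distance is at least 3. Thus

$$
q_t(\mathcal C)\sum_hp_h\le\tfrac15,\qquad\text{and so}\qquad\sum_hp_h\le\tfrac14 .
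$$

The target therefore has mass at least $3/4$ and is a codeword. Any other codeword has mass at most $4^{-n/4}\le\xi$. It follows that a regular episode whose target is not $c$ produces $x=c$ with probability at most $2\xi$. The probability that this ever happens up to time $T$ is at most $0.02$.

**Putting everything together.** Exclude this last event, the failure of the total variation bound, and the event in (7). Their total probability is at most $0.02+0.01+0.04$.

On the rest of $G$, all episodes in $(T_0,T]$ are regular. By (6), every string other than $c$ costs at least $\lambda/8$. The target of episode $T$ must then be $c$, as otherwise $\mathrm{SubOpt}(\pi_T)\ge(1-2\xi)\lambda/8>\Gamma(T)$.

Hence $T_0<\sigma\le T$ and $\sigma\le\sigma'$. Episode $\sigma$ reaches the trap with probability at least $3/4-\xi$, so (6) forces $\pi_{\sigma,H}(1-\beta\mid\text{trap})<1/2$. By (8), $\mathbb P(G)\le0.07+0.5<2/3$. ∎

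## Appendix F: Derivations for the Examples

**Low-rank MDPs with a blackbox** Suppose that $P_h(\cdot\mid s,a)=\langle\phi_h(s,a),\mu_h(\cdot)\rangle$, where $(\phi,\mu)$ belongs to a known finite class $\mathcal M$. Under the standard normalization, Cheng et al. (2023) find a $\zeta$-optimal policy for any known reward in $\widetilde O(\mathrm{Poly}(d,A,H,\log|\mathcal M|)\,\zeta^{-2})$ episodes.

To impose a mask, replace each disallowed action by a fixed allowed one, as in Bennett et al. (2022, Appendix A). This composes $\phi$ with a known map, which increases neither the rank nor the size of the class. So Assumption 1 holds with $p=2$.

For $h\ge2$, the law of $s_h$ is linear in $\mathbb E_\pi\phi_{h-1}$. A 2-approximate barycentric spanner (Awerbuch and Kleinberg, 2008) expresses all these vectors, for $\pi\in\Pi(M)$, using at most $d$ of them with coefficients in $[-2,2]$. Therefore

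$$
\mathbb P_\pi(s_h\in\cdot)\le2\sum_{l\le d}\mathbb P_{\pi^l}(s_h\in\cdot).
$$

For each $l$ and each action $a$, take two copies of $\pi^l$, modified to play $a$ at step $h$ whenever it is allowed. These policies form a cover. The case $h=1$ is immediate, so $d_\Pi\le2dA$.

**Bounds on $d_B$** Suppose that $e_j(\pi,\tau)=\langle X_j(\pi),W_j(\tau)\rangle$ for bounded vectors of dimension $d'$. A sequence as in Assumption 4 is then an eluder sequence for a linear class. Hence $d_B=\widetilde O(d')$ (Russo and Van Roy, 2013). The following factorizations, as in Du et al. (2021), hold for every policy.

- *Linear Bellman complete.* The residual $b_j^f$ is linear in $\phi$, so we take $X_j(\pi)=\mathbb E_\pi\phi(s_j,a_j)$.
- *Linear $Q^\star$ and $V^\star$.* Let $\mathcal F$ consist of the tuples with $f_j=\langle w_j,\phi\rangle$ and $\max_af_j=\langle v_j,\psi\rangle$. Then
$$
e_j(\pi,f)=\big\langle w_j-w_j^\star,\ \mathbb E_\pi\phi(s_j,a_j)\big\rangle-\big\langle v_{j+1}-v_{j+1}^\star,\ \mathbb E_\pi\psi(s_{j+1})\big\rangle .
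$$
- *Low rank, V-type.* For $j\ge2$,
$$
e_j(\pi,(f,g))=\Big\langle\mathbb E_\pi\phi_{j-1},\ \int b_j^f(s,\pi_g(s))\,\mu_{j-1}(ds)\Big\rangle .
$$
For $j=1$ the error does not depend on $\pi$, so the rank is one.

In the first two cases, covering the weight vectors gives $d_{\mathcal F}=\widetilde O(dH)$. Substituting these bounds into Theorems 1 and 2 gives the table in Section 4.3.
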